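# Minimizing batch sojourn-times in heavily loaded polling systems with short switch-over times

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a polling system in which a batch places customers in several queues at once and leaves when its last customer has been served. We minimize the steady-state mean batch sojourn-time over all non-preemptive, non-anticipating disciplines. There are finitely many batch types, and batches are weighted by their mean work; this gives the ordinary mean when all types bring the same mean work. Let the load tend to one and the switch-over times to zero, at any relative speed. We find the exact asymptotics of the smallest delay that switching can cause, and a discipline that attains it. The answer is given by a deterministic sequencing problem, which we solve in three cases. The main one is that of pairs of customers with a common mean service time, arbitrary correlated destinations and an arbitrary route network. For such pairs we also determine, exactly and at every load, the smallest mean time between the two departures. Finally, we compare the optimum with exhaustive and gated service in a two-queue example, and study the allocation of products to queues.

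## 1 Introduction

In a polling system one server is shared by several queues and loses a switch-over time whenever it changes queue. In many applications customers enter different queues together, and only the last departure matters. A production order is shipped when all its products have been made, and a warehouse order when all its items have been picked. The time from the arrival of a batch to this last departure is its *batch sojourn-time*. Minimizing it involves a conflict: long visits save switch-over time, but leave many batches half finished.

Polling systems with simultaneous arrivals were analyzed by Shiozawa et al. (1990), Levy and Sidi (1991) and Van der Mei (2002). Van der Gaast et al. (2017) derive the batch sojourn-time distribution under exhaustive, locally-gated and globally-gated service. They observe that exhaustive service can lose its lead when switch-over times are short. They ask whether other disciplines do better than all three, and how customers should be allocated to queues. Van der Gaast et al. (2019) treat the allocation heuristically, and Engels et al. (2025) analyze given disciplines on a circle.

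Work on optimal control mostly attaches costs to queue lengths. Reiman and Wein (1998) and Markowitz et al. (2000) derive workload-dependent lot sizes in heavy traffic, assuming an averaging principle. Hu et al. (2022) prove asymptotic optimality results for long switch-over times. Orders with several parts do appear in deterministic scheduling. Coffman et al. (1989) find optimal lots for identical two-part products, and Mäcker et al. (2019) give approximation algorithms for general orders. We are not aware of a published result that identifies the optimal batch sojourn-time in a polling system.

The objective of this paper is to find this optimum when the load $\rho$ is high and the switch-over times, which are proportional to a parameter $\sigma$, are short. Let $T^*$ be the optimal work-weighted mean batch sojourn-time. Let $T_0$ and $V$ be the optimum and the workload without switch-over times, and put $\eta=\sigma E(V)/(1-\rho)$. For finitely many batch types we prove that, as $\rho\to1$ and $\sigma\to0$,
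$$
T^*-T_0\sim E\big(g(\eta\xi)\big)/\bar y .
$$
Here $\xi$ is a unit exponential variable, $\bar y$ is the mean work of a batch, and $g$ is the value of a deterministic sequencing problem. We compute $g$ in three cases. For example, take a cyclic route with mean total switch-over time $\sigma S$, and pairs of customers with a common mean service time who join $Q_I$ and $Q_{I'}$. If also $\eta\to\infty$, then
$$
T^*-T_0\sim\frac{\sqrt{\pi\eta}}{2}\,\max_\mu E\sqrt{d_\mu(I,I')} ,
$$
where $\mu$ ranges over all ways to spread the length $S$ over the cycle and $d_\mu$ is the length of the shorter arc. This value is attained by serving identical batches in lots, one lot at a time. The two main tools are known: the work decomposition of Boxma and Groenendijk (1987), and the bound of Caro (1979) and Wei (1981) on independent sets in graphs.

The paper is organized as follows. Section 2 describes the model, and Section 3 decomposes the mean batch sojourn-time. Section 4 treats the sequencing problem, and Section 5 proves the main theorem. Section 6 gives an exact result for pairs at arbitrary load. Section 7 contains examples, and Section 8 concludes.

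## 2 Model description

The queues $Q_1,\dots,Q_N$ are the vertices of a strongly connected directed graph. A move along edge $e$ takes a time $\sigma S_e$, where $S_e$ has mean $s_e>0$. We call $s_e$ the *length* of $e$. Cyclic polling is the case of a directed cycle, for which we write $S=\sum_e s_e$.

Batches arrive in a Poisson process of rate $\lambda$. A batch of type $\mathbf k=(k_1,\dots,k_N)$ brings $k_i$ customers to $Q_i$. The type $\mathbf K$ takes finitely many nonzero values, with probabilities $\pi(\mathbf k)>0$, and at least one type uses two different queues. Service times $B_i$ at $Q_i$ have mean $b_i>0$. Service and switch-over times have finite second moments, and all these random variables are independent. We write $b_c$ for the mean service time of customer $c$, and $Y$ for the total service time of a batch. Put
$$
y(\mathbf k)=\sum_i k_ib_i,\qquad \bar y=E(y(\mathbf K)),\qquad \rho=\lambda\bar y<1 .
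$$

Whenever the server is free, it may serve any customer in the current queue, start a move, or idle. Services and moves are not interrupted. A *discipline* may use the whole past, including the composition of the batches. It does not know future arrivals or the durations of unfinished services and moves. We consider disciplines in steady state: arrivals, services and moves are jointly stationary, and every batch is eventually completed. On a cycle this class contains exhaustive, locally-gated and globally-gated service.

Let $T_{\mathbf k}$ be the sojourn-time of a batch of type $\mathbf k$. We minimize
$$
\overline T=\frac1{\bar y}\sum_{\mathbf k}\pi(\mathbf k)\,y(\mathbf k)\,E(T_{\mathbf k}),
$$
and denote its infimum by $T^*$. If $y(\mathbf K)$ is constant, then $\overline T$ is the ordinary mean batch sojourn-time. This holds in all explicitly solved cases below.

The *reference system* has no switch-over times and serves the batches one by one in order of arrival. It is an $M/G/1$ queue. Its workload $V$ and its value $T_0$ of $\overline T$ satisfy
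$$
E(V)=\frac{\lambda E(Y^2)}{2(1-\rho)},\qquad T_0=E(V)+\frac{E(y(\mathbf K)^2)}{\bar y}.
$$
Since $V(t)$ is the supremum over $u\le t$ of the work arriving in $[u,t]$ minus $t-u$, the workload $W$ of any discipline satisfies $W(t)\ge V(t)$.

Only $\lambda$ and $\sigma$ will vary. The letter $C$ denotes positive constants that depend only on the other data and may change from line to line.

## 3 A decomposition of the mean batch sojourn-time

A batch is *open* if some, but not all, of its customers have been served. Let $U$ be the sum of $b_c$ over the served customers of open batches, leaving out the batch of the customer currently in service.

**Proposition 1.** *Every discipline with $\overline T<\infty$ satisfies*
$$
\rho(\overline T-T_0)=E(W-V)+E(U)=\frac{E(W;\ \text{server not serving})}{1-\rho}+E(U). \tag{1}
$$

*Proof.* By Little's law, $\rho\overline T$ is the expected sum of $y$ over the incomplete batches. This sum equals $\widehat W+U'+U$. Here $\widehat W$ is the sum of $b_c$ over the customers present, and $U'$ is the sum over the served customers of the batch in service.

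A service time is independent of all that precedes its start. Hence
$$
E(\widehat W)-E(W)=\sum_i\lambda E(K_i)\big(b_i^2-\tfrac12E(B_i^2)\big),\qquad E(U')=\lambda E\Big(\sum_{\{c,c'\}}b_cb_{c'}\Big),
$$
where the last sum runs over the unordered pairs of customers of one batch. Both expressions also hold in the reference system, where $W=V$ and $U=0$. This gives the first equality.

The second is the work decomposition of Boxma and Groenendijk (1987). Stationarity of $e^{-\omega W}$ gives
$$
\omega E(e^{-\omega W};\ \text{serving})=\lambda\big(1-E(e^{-\omega Y})\big)E(e^{-\omega W}).
$$
By the Pollaczek–Khinchine formula this reads $E(e^{-\omega W})=E(e^{-\omega V})E(e^{-\omega W};\ \text{not serving})/(1-\rho)$. Now differentiate at $\omega=0$. ∎

Thus a unit of length, travelled at workload $W$, has the price $q=\sigma W/(1-\rho)$. The next section balances this price against $U$.

## 4 The sequencing problem

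A *plan* $P$ for a finite set of batches, all present at the start, is a closed walk from $Q_1$ together with the order in which the customers are served along it. Let $D$ be its length. An *inversion* is a pair $(c,\beta)$ such that customer $c$ is served before batch $\beta$ is completed, while the batch of $c$ is completed after $\beta$. Let
$$
J=\sum_{\text{inversions }(c,\beta)}b_c\,y(\beta).
$$

**Lemma 1.** *If $U_c$ is the value of $U$ during the service of $c$, then every plan has $\sum_c b_cU_c=J$.*

*Proof.* Let $\beta$ be completed before $\beta'$, and take $c\in\beta$ and $c'\in\beta'$. If $c'$ is served after the completion of $\beta$, the pair contributes nothing to the sum. Otherwise it contributes $b_cb_{c'}$ exactly once, at the later of the two services. Summing over $c\in\beta$ gives $b_{c'}y(\beta)$ for each inversion $(c',\beta)$. ∎

If $P$ serves $n_{\mathbf k}$ batches of type $\mathbf k$, put $|P|=\min_{\mathbf k}n_{\mathbf k}/\pi(\mathbf k)$. The *cost* of $P$ at price $q$ is $J+qD$, and
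$$
g(q)=\inf_{|P|>0}\frac{J+qD}{|P|}. \tag{2}
$$
The function $g$ is concave and nondecreasing, with $g(0)=0$.

### 4.1 Lots

For two queues used by type $\mathbf k$, possibly equal, fix a shortest walk from the first to the second that passes all queues used by $\mathbf k$. These walks are the *tours* of $\mathbf k$. The length of tour $\tau$ is $\ell(\tau)$.

A *lot* consists of $m$ batches of one type that are served together along a tour. Each queue is served at its last passage, and the final queue is served batch by batch. A *lot plan* is a succession of lots and empty moves.

A *circulation* assigns nonnegative rates to finitely many lots and to the empty moves along edges. It must serve type $\mathbf k$ at rate $\pi(\mathbf k)$, and at each queue the total rates of starting and of ending must be equal. Such balancing by empty moves is familiar from the stacker-crane problem (Frederickson et al., 1978). The *length* of a circulation is the rate-weighted length of its tours and moves. Given $a>0$ and $\zeta\ge0$, its *holding cost* is the rate-weighted sum over its lots of
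$$
m\big(\zeta\ell(\tau)+a(m-1)/2\big).
$$

A circulation is a weighted sum of finitely many closed sequences of lots and moves. Repeat each sequence $\lceil n\cdot\text{weight}\rceil$ times and connect it to $Q_1$. This gives a lot plan with $|P|\ge n$, whose length and holding cost are $n$ times those of the circulation, up to a term that is bounded in $n$.

A *potential* is a vector $\varphi$ whose *reduced lengths* $s_e+\varphi_i-\varphi_j$ are nonnegative on all edges $e=(i,j)$. Modulo constants, the potentials form a compact set. A tour from $Q_i$ to $Q_j$ has reduced length $\ell_\varphi(\tau)=\ell(\tau)+\varphi_i-\varphi_j$. Define
$$
\psi(a,x)=\min_{m=1,2,\dots}\Big\{\frac{a(m-1)}2+\frac xm\Big\},
$$
$$
v_\varphi(\mathbf k)=\min_{\text{tours }\tau\text{ of }\mathbf k}\big\{\zeta\ell(\tau)+\psi(a,q\ell_\varphi(\tau))\big\},\qquad
\Gamma(a,q,\zeta)=\max_\varphi E(v_\varphi(\mathbf K)).
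$$
The function $\psi$ is the classical lot-size trade-off. It satisfies
$$
\psi(a,x)\ge\min(x,\sqrt{ax}),\qquad \sqrt{2ax}-a/2\le\psi(a,x)\le\sqrt{2ax}. \tag{3}
$$

In a plan, each batch $\beta$ occupies an interval of the service order, from its first to its last customer. Let $\ell_\beta$ be the length walked within this interval. Let $\delta_\beta$ be the number of other batches whose intervals meet it.

**Proposition 2.** *Let $a>0$ and $q,\zeta\ge0$.*

*(i) For every plan and every potential $\varphi$,*
$$
\sum_\beta\Big(\zeta\ell_\beta+\frac{a\delta_\beta}2\Big)+qD\ \ge\ \sum_{\mathbf k}n_{\mathbf k}v_\varphi(\mathbf k).
$$

*(ii) There is a circulation whose holding cost plus $q$ times its length equals $\Gamma(a,q,\zeta)$.*

*Proof.* (i) We use the random-ranking proof of the Caro–Wei bound (see Alon and Spencer, 2016). Rank the batches uniformly at random, and keep a batch if it ranks above all batches whose intervals meet its own. Then $\beta$ is kept with probability $1/(\delta_\beta+1)$, and the kept intervals are disjoint.

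Let $\tau_\beta$ be the tour that starts and ends where $\beta$ does. Then $\ell_\beta\ge\ell(\tau_\beta)$, and the reduced length walked in the interval of $\beta$ is at least $\ell_\varphi(\tau_\beta)$. Reduced lengths are nonnegative and add up to $D$ along the closed walk. Taking expectations therefore gives
$$
D\ge\sum_\beta\frac{\ell_\varphi(\tau_\beta)}{\delta_\beta+1}.
$$
Insert this bound and take $m=\delta_\beta+1$ in the definition of $\psi$.

(ii) Reduced tour lengths are bounded uniformly in $\varphi$. So for some $m_0$, all the minima $\psi(a,q\ell_\varphi(\tau))$ are attained at $m\le m_0$. Minimizing over circulations with lots of size at most $m_0$ is a feasible, bounded linear program. Its dual maximizes $\sum\pi(\mathbf k)v(\mathbf k)$ subject to
$$
0\le qs_e+\Phi_i-\Phi_j,\qquad
mv(\mathbf k)\le m\zeta\ell(\tau)+\frac{am(m-1)}2+q\ell(\tau)+\Phi_i-\Phi_j
$$
for all edges and lots from $Q_i$ to $Q_j$. The first constraints say that, up to a constant, $\Phi=q\varphi$ for a potential $\varphi$. The second then say that $v\le v_\varphi$. Hence the common optimal value is $\Gamma(a,q,\zeta)$. ∎

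### 4.2 Explicit solutions

For a pair $\mathbf k$ with customers in $Q_i$ and $Q_j$, let $d_\varphi(\mathbf k)$ be the smaller of the reduced distances from $Q_i$ to $Q_j$ and from $Q_j$ to $Q_i$. On a cycle, the reduced lengths are exactly the vectors $\mu\ge0$ with sum $S$, and $d_\varphi$ is the shorter arc $d_\mu$. Let $\chi$ be the linear interpolation of $m(m-1)/2$ between the nonnegative integers.

**Theorem 1.** *Let $q>0$.*

*(a) Suppose that every batch has $k$ customers and all $b_i=b$. Then, on any graph, $\Gamma(kb^2,q,0)\le g(q)\le\Gamma(k(k-1)b^2,q,0)$. In particular, for pairs,*
$$
g(q)=\max_\varphi E\,\psi\big(2b^2,\ q\,d_\varphi(\mathbf K)\big).
$$

*(b) Suppose in addition that the $k$ customers always join $k$ different queues, and that the graph is complete with all $s_e=s$. Then, whatever the distribution of $\mathbf K$,*
$$
g(q)=(k-1)\,\psi(kb^2,qs).
$$

*(c) Suppose that the graph is a cycle and every batch has one customer in each queue, with arbitrary $b_i$. Then, writing $|x|=\sum_ix_i$,*
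$$
g(q)=\inf_{x\in\mathbb R_+^N\setminus\{0\}}\frac{\bar y\sum_ib_i\,\chi(|x|-x_i)+qS}{|x|}.
$$

*For pairs in (a), and in (b), the infimum (2) may be restricted to lot plans.*

*Proof.* (a) Every inversion has weight $kb^2$. Two batches whose intervals meet produce at least one inversion, so $J\ge kb^2\sum_\beta\delta_\beta/2$. Proposition 2(i) gives the lower bound. Two batches of the same lot produce at most $k-1$ inversions, and batches of different lots produce none. Proposition 2(ii) gives the upper bound.

For (b) and (c), let $m_u$ be the number of batches that have a customer served in visit $u$ and are not completed in that visit. Take any two of them. The one completed later has its customer in visit $u$ served before the other is completed. So, if visit $u$ is to $Q_{i(u)}$,
$$
J\ge\bar y\sum_ub_{i(u)}\chi(m_u). \tag{4}
$$
The last visit has $m_u=0$, and every other visit is followed by one move. We omit the last visit from the sum.

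(b) A plan with $n$ batches has $\sum_um_u=(k-1)n$. By (4),
$$
J+qD\ge\sum_u\big(kb^2\chi(m_u)+qs\big)\ge(k-1)\,n\,\psi(kb^2,qs).
$$
Conversely, treat the types one after another. For each type, circle through its $k$ queues and serve many lots of the size that attains $\psi(kb^2,qs)$, starting each lot where the previous one ended. Every lot takes $k-1$ moves, so the bound is attained in the limit.

(c) Let a plan make $R$ laps and complete $Rx_i$ batches at $Q_i$. The $m_u$ of the $R$ visits to $Q_i$ add up to $R(|x|-x_i)$. Jensen's inequality and (4) give the lower bound.

Conversely, fix $x$ and let visit $u$ be to $Q_u$, with indices modulo $N$. Put $z_u=z_0+x_1+\dots+x_u$, with $z_0$ uniform on $[0,1]$. Serve the batches with numbers in $(z_{u-1},z_u]$ in visits $u-N+1,\dots,u$, always in numerical order.

Suppose that a customer served in visit $u$ forms an inversion with $\beta$. Then $\beta$ and that customer's batch are both completed in visits $u+1,\dots,u+N-1$, so both are counted in $m_u$. Hence (4) is an equality. Moreover, $m_u=\lfloor z_{u+N-1}\rfloor-\lfloor z_u\rfloor$ is a rounding of $|x|-x_u$ and has that mean. Therefore $E\chi(m_u)=\chi(|x|-x_u)$, and long plans of this form attain the bound in the limit. ∎

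By (3) and $x^2/2-x/2\le\chi(x)\le x^2/2$, all three solved cases have $g(q)=\bar y\sqrt{\kappa q}+O(1)$ as $q\to\infty$. The constants are, respectively,
$$
\kappa=\max_\varphi\Big(E\sqrt{d_\varphi(\mathbf K)}\Big)^2,\qquad
\kappa=\frac{2(k-1)^2s}{k},\qquad
\kappa=\frac{2S}{\bar y}\min_{\theta\ge0,\,|\theta|=1}\sum_ib_i(1-\theta_i)^2. \tag{5}
$$

### 4.3 Plans of moderate size

We return to general batches. Put $\gamma(q)=\min(q,\sqrt q)$, and note that $q\le(1+\sqrt q)\gamma(q)$.

**Lemma 2.** *(i) Any $n$ batches have a lot plan of cost at most $C(n\gamma(q)+q)$. Moreover, $\gamma(q)/C\le g(q)\le C\gamma(q)$.*

*(ii) For each $\epsilon>0$ there is an $R$ with the following property. If $q>0$ and $n\ge R(1+\sqrt q)$, then the best plan for $n$ independent batches has expected cost at most $(1+\epsilon)\,n\,g(q)$.*

*Proof.* (i) Divide each type into lots of size $\lceil\sqrt q\,\rceil$ and at most one smaller lot, and return to $Q_1$ after each lot. If $q\le1$, then $J=0$ and $D\le Cn$. If $q>1$, then $J\le Cn\sqrt q$ and $D\le C(n/\sqrt q+1)$. This proves both upper bounds.

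Every inversion has weight at least $a_0=\min_i b_i\cdot\min_{\mathbf k} y(\mathbf k)$. The lower bound follows from Proposition 2(i) with $a=a_0$, $\zeta=0$ and $\varphi=0$, together with (3), because some type uses two queues.

(ii) Let $\epsilon<1$. Repeat a nearly optimal plan and delete surplus batches. For all large $u$, this gives a plan with $\lceil u\pi(\mathbf k)\rceil$ batches of each type and cost at most $(1+\epsilon)ug(q)$.

Put $l=\lceil(1+\sqrt q)/\epsilon\rceil$, and cut this plan at every $l$-th batch completion. Each batch that is open at the completion of $\beta$ forms an inversion with $\beta$. So, for the best of the $l$ possible offsets, at most $J/(a_0l)\le C\epsilon u$ batches are open at a cut. Delete them, and connect both ends of each piece to $Q_1$. We obtain $u/l+O(1)$ plans with at most $l$ batches each. Since $q/l\le\epsilon\gamma(q)$, their total cost is at most $(1+C\epsilon)ug(q)$ for large $u$.

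Now let $n\ge l/\epsilon^2$. Draw $\lceil n/l\rceil$ of these plans independently and uniformly, and concatenate them. The expected cost is at most $(1+C\epsilon)ng(q)$. The number of places for type $\mathbf k$ has mean at least $(\pi(\mathbf k)-C\epsilon)n$ and variance at most $2nl\le2\epsilon^2n^2$. The number of actual batches of that type has mean $\pi(\mathbf k)n$ and variance at most $n\le\epsilon^2n^2$.

Hence on average at most $C\epsilon n$ batches find no place. By (i), they can be served afterwards at expected cost at most $C(\epsilon n\gamma(q)+q)\le C\epsilon ng(q)$. Leaving places empty does not increase the cost. Rescaling $\epsilon$ completes the proof. ∎

## 5 The minimal mean batch sojourn-time

In this section all limits are taken along an arbitrary sequence with $\rho\uparrow1$ and $\sigma\downarrow0$. Recall that $\eta=\sigma E(V)/(1-\rho)$. It need not converge, but
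$$
(1-\rho)\,g(\eta)\le C(1-\rho)\sqrt\eta\le C\sqrt\sigma\to0. \tag{6}
$$
We use the classical fact that $V/E(V)$ converges in distribution to a unit exponential variable $\xi$ (Kingman, 1961).

Put $f_\eta(u)=g(\eta u)/g(\eta)$. Concavity and Lemma 2(i) give
$$
\min(1,u)\le f_\eta(u)\le\max(1,u),\qquad 0\le f_\eta(u+r)-f_\eta(u)\le f_\eta(r)\le C(r+\sqrt r). \tag{7}
$$
By passing to subsequences, we may therefore assume in the proofs that $f_\eta\to f$ locally uniformly. Then $E(g(\eta\xi))/g(\eta)\to E(f(\xi))\in(0,1]$. We write $X=\overline T-T_0$.

### 5.1 A lower bound for all disciplines

**Proposition 3.** *For any sequence of disciplines, $\liminf \bar yX/E(g(\eta\xi))\ge1$.*

*Proof.* We may assume that $\bar yX\le g(\eta)$, since otherwise the ratio exceeds one by Jensen's inequality. By (6) and Little's law, the mean number of batches present is then $O(1/(1-\rho))$.

Let $h=(1-\rho)^{-3/2}$, and consider the batches that both arrive and are completed in $[0,h]$. Their services and the moves started in $[0,h]$ form a plan $P$, once both ends are connected to $Q_1$. The connections add at most $C$ to its length.

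During a service $U$ is constant, and during a move $W$ does not decrease. The duration of a service is independent of $U$ at its start, and that of a move is independent of $W$ at its start. So, summing over the services and moves started in $[0,h]$, stationarity gives
$$
E\sum b_cU_c\le hE(U),\qquad E\sum\sigma s_eW(\text{start of the move})\le hE(W;\ \text{not serving}). \tag{8}
$$
Put $\hat q=\sigma\inf_{[0,h]}V/(1-\rho)$. Combining (1), (8), the inequality $W\ge V$, Lemma 1 and (2), we obtain
$$
\rho hX\ge E\Big(\sum b_cU_c+\hat q\sum s_e\Big)\ge E\big(g(\hat q)|P|-C\hat q\big)^+. \tag{9}
$$

We need three limits.

- The mean number of batches present at time $h$ is $o(h)$. By the law of large numbers for the arrivals, $|P|/(\lambda h)\to1$ in probability.
- By Doob's inequality for the centered input, $E(V(0)-\inf_{[0,h]}V)\le(1-\rho)h+C\sqrt h=o(E(V))$. Hence $\hat q/\eta\to\xi$ in distribution.
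- By Lemma 2(i) and (6), $\eta/(hg(\eta))\le C(1+\sqrt\eta)/h\to0$.

Divide (9) by $\lambda hg(\eta)$. Fatou's lemma gives $\liminf\bar yX/g(\eta)\ge E(f(\xi))$. ∎

### 5.2 An asymptotically optimal discipline

Put $n_0=\lceil\sigma^{1/4}(1-\rho)^{-1}+(1-\rho)^{-1/2}\rceil$. Then
$$
1+\sqrt\eta=o(n_0),\qquad n_0=o(E(V)),\qquad \sigma=o((1-\rho)n_0). \tag{10}
$$

The *priced discipline* works in rounds that start and end at $Q_1$. If the system is empty, the server waits for an arrival. If $m\ge1$ batches are present, it takes the $n=\min(m,n_0)$ oldest. It serves them by a plan that minimizes $J+qD$ at the price
$$
q=\frac{\sigma\bar ym}{1-\rho}.
$$

**Proposition 4.** *Far enough along the sequence, the priced discipline has a steady state with $\overline T<\infty$. Moreover, $\limsup\bar yX/E(g(\eta\xi))\le1$.*

*Proof.* The type of a batch is not inspected before its round. So the waiting batches are independent copies of a typical batch, independent of their number. Comparison with the plan that serves the batches one by one shows that $D\le Cn$.

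*Stability.* The successive values of $m$ form a Markov chain that can reach $m=1$ from every state. For fixed $\lambda$ and $\sigma$, its increments have bounded second moments. Comparison with the plan that uses one lot per type gives $D\le C+Cn_0^2/q$. So for large $m$ the drift is at most $-(1-\rho)n_0+C\sigma$, which is negative by (10). Foster's criterion with the test functions $m$ and $m^2$ gives positive recurrence and a finite stationary mean. Hence the system is regenerative and $\overline T<\infty$.

*The cost of a round.* Condition on $m$ and on the $n$ selected types. We bound the expected integral over the round of $U+W1_{\{\text{not serving}\}}/(1-\rho)$. The services contribute $J$, by Lemma 1.

During the moves, $U\le Cn$, and $W$ is at most the initial work plus the work that arrives in the round. The initial work has mean at most $\bar ym+Cn$. The total time $Z$ of the moves is independent of it and of the total service time, whose mean is at most $Cn$. Also $E(Z)=\sigma D$ and $E(Z^2)\le C\sigma^2D^2\le C\sigma Dn$. So the moves contribute at most $\sigma D(\bar ym+Cn)/(1-\rho)$.

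In total, the round contributes at most $(1+Cn/m)(J+qD)$. Let $c(m)$ be the expectation of this bound over the types, divided by $n$. Idle periods contribute nothing. By (1) and the renewal-reward theorem,
$$
\bar yX\le E(c(\hat m)), \tag{11}
$$
where $\hat m$ is the value of $m$ in the round that serves a typical batch.

Write $u=\bar ym/E(V)$, so that $q=\eta u$. By (10),
$$
\frac qn\le\frac{\bar y\eta}{E(V)}+\frac{\eta u}{n_0}=o(g(\eta))(1+u).
$$
Lemma 2(i) and (7) therefore give, for all $m$,
$$
c(m)/g(\eta)\le C(u+\sqrt u)+o(1)(1+u). \tag{12}
$$
If $u$ stays in a compact subset of $(0,\infty)$, then $n=n_0=o(m)$ and $n/(1+\sqrt q)\to\infty$. So Lemma 2(ii) gives, uniformly on such sets,
$$
c(m)/g(\eta)\le f(u)+o(1). \tag{13}
$$

*The distribution of $\hat m$.* Let $M$ be the stationary number of batches present. By level crossing and PASTA, a departing batch leaves behind a number distributed as $M$. That number is at least $\hat m-n_0$.

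All but at most $n_0$ of the batches present are uninspected. Hence $E|\bar yM-W|\le C(n_0+\sqrt{E(M)})$. Furthermore, $E(M)\le C(T_0+X)$, and $E(W-V)\le X$ by (1). It follows that $\hat u=\bar y\hat m/E(V)$ is stochastically smaller than $V/E(V)+r$, for a random variable $r\ge0$ with
$$
E(r)\le C(1-\rho)\big(n_0+X+\sqrt{T_0+X}\big)\le o(1)+C(1-\rho)X.
$$

By (11) and (12), $X\le Cg(\eta)(1+(1-\rho)X)$. Since $X$ is finite, (6) implies that $(1-\rho)X\to0$, and so $E(r)\to0$. Thus $V/E(V)+r$ converges to $\xi$ in distribution, and its mean tends to one. It is therefore uniformly integrable, and so is $\hat u$.

Finally, use (12) for small and large $\hat u$, and (13) in between. Since $f$ is nondecreasing,
$$
\limsup\frac{\bar yX}{g(\eta)}\le\limsup E(f(\hat u))\le E(f(\xi)).\qquad∎
$$

We can now state the main result.

**Theorem 2.** *In the model of Section 2, let $\rho\uparrow1$ and $\sigma\downarrow0$ in any way. Then*
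$$
T^*-T_0\sim\frac1{\bar y}\int_0^\infty g(\eta u)e^{-u}\,du,\qquad \eta=\frac{\sigma E(V)}{1-\rho},
$$
*and the priced discipline attains this asymptotic value. The right-hand side is of exact order $\min\{\sigma/(1-\rho)^2,\ \sqrt\sigma/(1-\rho)\}$. In the three solved cases of Theorem 1, if also $\sigma/(1-\rho)^2\to\infty$, then*
$$
T^*-T_0\sim\tfrac12\sqrt{\pi\kappa\eta}, \tag{14}
$$
*with $\kappa$ given by (5).*

*Proof.* The first statement combines Propositions 3 and 4. The order follows from (7) and Lemma 2(i). For (14), insert $g(q)=\bar y\sqrt{\kappa q}+O(1)$ and use $E\sqrt\xi=\sqrt\pi/2$. ∎

**Remark 1.** The construction in Lemma 2 turns lot plans into lot plans, and the comparison plans in Proposition 4 are lot plans. So for the pairs of Theorem 1(a), and in case (b), the priced discipline remains asymptotically optimal when it is restricted to lot plans.

## 6 Paired arrivals at arbitrary load

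Let every batch have two customers, and let all $b_i=b$. Let $\Delta$ be the mean time between the two departures of a batch. The mean batch sojourn-time exceeds the mean customer sojourn-time by $\Delta/2$. Also, $\lambda\Delta$ is the mean number of half-finished batches, which in a warehouse is the mean number of occupied sorting positions. The infimum of $\Delta$ can be found without taking any limit in the parameters.

**Theorem 3.** *For pairs with a common mean service time $b$, on any graph, and for all $\rho<1$ and $\sigma>0$,*
$$
\inf\Delta=b+\max_{q\ge0}\Big\{\Gamma(2b,q,\sigma)-q\,\frac{1-\rho}{\lambda\sigma}\Big\}.
$$
*The infimum is over all disciplines, and it is approached by serving lots.*

*Proof.* Put $u^*=(1-\rho)/(\lambda\sigma)$. By Little's law, $E(U)=\lambda b(\Delta-b)$. Form the plan of a window $[0,h]$ as in Proposition 3. For pairs, $J=b^2\sum_\beta\delta_\beta$, and during a move each open batch contributes $b$ to $U$. The argument for (8) gives
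$$
\lambda h(\Delta-b)\ge E\sum_\beta(b\delta_\beta+\sigma\ell_\beta).
$$
The server serves a fraction $\rho$ of the time, so $E(D)\le\lambda hu^*+C$. Sojourn-times are finite, so $E(n_{\mathbf k})/(\lambda h)\to\pi(\mathbf k)$ as $h\to\infty$. Proposition 2(i) with $a=2b$ and $\zeta=\sigma$ now yields $\Delta-b+qu^*\ge\Gamma(2b,q,\sigma)$ for every $q\ge0$.

Conversely, let $H(u)$ be the infimum of the holding cost, for these $a$ and $\zeta$, over circulations of length at most $u$. The function $H$ is convex and nonincreasing. It is finite for all $u>0$, because lots may be arbitrarily large, and hence it is continuous there. Let $-q$ be a subgradient at $u^*$, and let $u'>0$ be the length of the circulation in Proposition 2(ii). Then
$$
H(u^*)+qu^*\le H(u')+qu'\le\Gamma(2b,q,\sigma).
$$

It remains to approach $\Delta=b+H(u^*)$. Take a circulation of length $u<u^*$ whose holding cost is close to $H(u^*)$. In each round, wait until $n$ batches are present, and serve the $n$ oldest by the lot plan built from this circulation. On average $O(\sqrt n)$ of them find no place; serve these one by one.

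A round then has mean duration at most $n(2b+\sigma u)+o(n)$, which is less than $n/\lambda$ for large $n$. So the discipline is stable. A batch in a lot of size at most $m$ on tour $\tau$ has its two departures at most $mb+\sigma\ell(\tau)$ apart on average. Hence $\Delta-b$ is at most the holding cost of the circulation plus $o(1)$ as $n\to\infty$. ∎

The disciplines in this proof keep a large backlog of untouched batches. They minimize $\Delta$, and need not be good for $\overline T$.

## 7 Examples

### 7.1 A symmetrical system with two exponential queues

Let every batch bring one customer to each of two queues. Service and switch-over times are exponential, with means $b$ and $s$. By the formulas of Van der Gaast et al. (2017; Section 6.1 of the arXiv version), $(1-\rho)\overline T$ has the following limits as $\rho\to1$ and $s\to0$. The last column follows from Theorem 2 and $E(V)=3\rho b/(2(1-\rho))$.

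| | Exhaustive | Locally-gated | Globally-gated | Optimal |
|---|---|---|---|---|
| Limit of $(1-\rho)\overline T$ | $9b/4$ | $7b/4$ | $15b/8$ | $3b/2$ |
| Ratio to the optimum | $3/2$ | $7/6$ | $5/4$ | $1$ |

So all three classical disciplines miss the optimum already at first order. If also $s/(1-\rho)^2\to\infty$, then (14), with $\sigma=s$ and $\kappa=1$, gives the next term:
$$
T^*-T_0\sim\frac{\sqrt{3\pi bs/8}}{1-\rho}.
$$

### 7.2 Allocation on a cycle with multiple queues

Suppose that $N$ products are assigned to the $N$ queues of a cycle. Every batch asks for two items, and all mean service times are equal. In the regime of (14), the smallest delay caused by switching is proportional to
$$
\sqrt\kappa=\max_\mu E\sqrt{d_\mu(\mathbf K)}.
$$
An asymptotically best allocation is therefore one that minimizes $\kappa$. The next result shows that, when no product dominates the demand, a substantial gain requires correlated choices.

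**Proposition 5.** *(i) The values of $\sqrt\kappa$ for two allocations differ by a factor of at most $\sqrt{N/2}$. For odd $N$, the factor $\sqrt{(N-1)/2}$ occurs.*

*(ii) If the two items are chosen independently, with probabilities $p_1,\dots,p_N$, then every allocation satisfies*
$$
\frac{\sqrt2}3-\sqrt{\max_ip_i}\ \le\ \sqrt{\kappa/S}\ \le\ \frac{\sqrt2}3 .
$$

*Proof.* We may take $S=1$.

(i) Two different queues always have $d_\mu\le1/2$, and they have $d_\mu\ge1/N$ when $\mu$ is uniform. This gives the bound.

For the example, let the demand be uniform on the pairs $\{i,i+1\}$ modulo $N$. Place product $i$ either in queue $i$ or in queue $i(N-1)/2$ modulo $N$. Both allocations give a rotation-invariant $\mathbf K$, so by concavity the uniform $\mu$ is a maximizer. The values of $\kappa$ are $1/N$ and $(N-1)/(2N)$.

(ii) Any $\mu$ places the two items independently on a circle of length one, with a common law $\nu$. On $[-\frac12,\frac12]$, the function $\sqrt{|x|}$ has mean $\sqrt2/3$. For $n\ge1$, its Fourier coefficients are
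$$
c_n=-\frac1{\pi n}\int_0^{1/2}\frac{\sin(2\pi nx)}{2\sqrt x}\,dx\le0,
$$
because $1/\sqrt x$ is positive and decreasing. Hence
$$
E\sqrt{d_\mu}=\sqrt2/3+2\sum_{n\ge1}c_n|\hat\nu(n)|^2\le\sqrt2/3 .
$$

For the lower bound, divide the circle into arcs of lengths $p_i$, in the order of the allocation. Choose $\mu$ so that each queue lies at the midpoint of its arc. Moving two independent uniform points to the midpoints of their arcs changes their distance by at most $\max_ip_i$. It therefore changes the square root of that distance by at most $\sqrt{\max_ip_i}$. ∎

## 8 Conclusion and further research

We determined the smallest work-weighted mean batch sojourn-time in heavy traffic with short switch-over times, including the exact asymptotic cost of switching. For pairs with a common mean service time, the answer is explicit on every route network and is attained by serving lots of identical batches. The same graph inequality gives the smallest mean number of half-finished pairs at every load.

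Several questions remain open. For three or more customers per batch on a general network, Theorem 1(a) gives only bounds on $g$. When the batch types bring different amounts of work, our results do not cover the unweighted mean, for which priority to small batches also matters. Finally, we have not determined the discipline that minimizes the mean batch sojourn-time at a fixed load, nor the computational complexity of minimizing $\kappa$ over allocations.
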